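# Beyond One Quarter: The Exact Recovery Threshold of the Semidefinite Relaxation of Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering rests on two NP-hard objectives, the ratio cut and the normalized cut. Earlier work shows that their standard semidefinite relaxation returns the optimal partition when $\alpha<\lambda/4$, where $\alpha$ is the largest weight that a vertex sends out of its cluster and $\lambda$ is the smallest spectral gap of a cluster. The partition itself remains optimal up to $\alpha<\lambda/2$. This paper determines where in this range the relaxation stops working. We prove that the optimal constant is $\rho_*=0.31493\ldots$, the real root of $46\rho^3-136\rho^2+124\rho-27$. The guarantee holds for any number of clusters of any sizes, and is sharp as soon as there are three clusters. For clusters of equal size, the optimal constant is $1/3$. We also prove that adding triangle inequalities makes the relaxation exact on the whole range $\alpha<\lambda/2$.

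## 1 Introduction

Graph cuts are a standard way to cluster unlabeled data. One builds a similarity graph and looks for a partition with small ratio cut [Hagen and Kahng, 1992] or normalized cut [Shi and Malik, 2000]. Spectral clustering relaxes these problems to an eigenvector computation and rounds the result. A tighter relaxation is a semidefinite program (SDP) [Xing and Jordan, 2003; Peng and Wei, 2007]. When its solution is itself a partition, the SDP both finds the optimal cut and certifies it. We call this *exact recovery*.

Ling and Strohmer [2020] gave a deterministic condition for exact recovery, the *spectral proximity condition* $\alpha<\lambda/4$. It depends on neither the number of clusters nor their sizes. Boedihardjo et al. [2021] then showed that a partition with $\alpha<\lambda/2$ is the unique minimum ratio cut, and that $1/2$ cannot be increased. Their argument is combinatorial and does not apply to fractional solutions. This left two questions open. What is the right constant for the SDP? Does any tractable convex relaxation reach $1/2$?

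This paper answers both questions, for both objectives. The right constant for the SDP is a cubic irrational, $\rho_*=0.31493\ldots$ (Theorem 3.1). In particular, the SDP can miss partitions that the test of Boedihardjo et al. proves optimal. The worst instances have clusters of very different sizes, and the constant rises to exactly $1/3$ when the sizes are equal (Theorem 3.2). With triangle inequalities, the relaxation reaches $1/2$ (Theorem 3.3). For ratio cuts, this also gives a guarantee in terms of edge expansion that avoids the quadratic loss of Cheeger's inequality (Corollary 3.4).

Technically, we first remove the edges inside clusters from the analysis. What remains is one inequality for each pair of clusters, and all pairs that involve the same cluster draw on that cluster's variance. Our main step is a rule for sharing this variance that loses nothing in the worst case.

**Additional Related Works.** The same feasible set is used to relax $k$-means, with exact recovery guarantees for separated point clouds [Awasthi et al., 2015; Iguchi et al., 2017; Li et al., 2020]. Those analyses build a dual certificate with a low-rank block for each pair of clusters. Our product bounds are a primal form of that idea, with different factors. Triangle inequalities on squared distances are central to Arora et al. [2009], and De Rosa and Khajavirad [2022] studied them for the ratio-cut polytope and $k$-means. For eigenvector-based clustering, Peng et al. [2015] prove approximate recovery. Boedihardjo et al. [2021] prove exact recovery when $\alpha\lesssim\lambda/\log N$, where $N$ is the number of vertices, with a constant that depends on the number and balance of the clusters.

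## 2 Preliminaries

This section defines the objective, its relaxation, and the two parameters in our conditions.

**Graph cuts.** Let $V$ be a set of $N$ vertices with symmetric edge weights $w(x,x')\ge0$ and vertex masses $\mu(x)>0$. Self-loops are allowed. We extend $w$ and $\mu$ to sets by summation. For $2\le k<N$, the cost of a partition $C_1,\dots,C_k$ is
$$\sum_{i=1}^k\frac{w(C_i,V\setminus C_i)}{n_i},\qquad n_i:=\mu(C_i).$$
This is the *ratio cut* when $\mu\equiv1$ and the *normalized cut* when $\mu(x)=w(x,V)$.

**The semidefinite relaxation.** For a symmetric matrix $Z$, let
$$\mathcal L(Z)=\frac12\sum_{x,x'}w(x,x')\big(Z_{xx}+Z_{x'x'}-2Z_{xx'}\big).$$
The relaxation is
$$\min\ \mathcal L(Z)\quad\text{subject to}\quad Z\succeq0,\quad Z_{xx'}\ge0,\quad Z\mu=\mathbf 1,\quad\sum_x\mu(x)Z_{xx}=k.\tag{SDP}$$
After conjugation by $\operatorname{diag}(\mu)^{1/2}$, the two choices of $\mu$ give the two programs of Ling and Strohmer [2020].

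The *partition matrix* $X$ has $X_{xx'}=1/n_i$ when $x,x'\in C_i$, and is zero across clusters. It is feasible, and $\mathcal L(X)$ is the cost of the partition.

### 2.1 Clustering parameters

Fix a partition. We write $\mathbb E_i$ for the expectation over $x\in C_i$ drawn with probability $\mu(x)/n_i$, and $\mathbb E_{ij}$ for independent draws $x\in C_i$ and $x'\in C_j$.

**Definition 2.1 (Cross-cluster degree).** Let
$$\alpha=\max_i\max_{x\in C_i}\frac{w(x,V\setminus C_i)}{\mu(x)}.$$

**Definition 2.2 (Intra-cluster gap).** Let $\lambda$ be the largest number such that, for every $i$ and all vectors $(v_x)_{x\in C_i}$,
$$\frac12\sum_{x,x'\in C_i}w(x,x')\|v_x-v_{x'}\|^2\ \ge\ \lambda\, n_i\,\mathbb E_i\|v_x-\mathbb E_iv\|^2.\tag{1}$$

For ratio cuts, $\lambda$ is the minimum over clusters of the second Laplacian eigenvalue of the induced subgraph. For normalized cuts, Ling and Strohmer require $\alpha/(1-\alpha)<\tilde\lambda/4$, where $\tilde\lambda$ is the gap computed with within-cluster degrees as masses. Since $\lambda\ge(1-\alpha)\tilde\lambda$, that requirement also implies $\alpha<\lambda/4$.

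## 3 Main Results on Exact Recovery

We now give the largest ratio $\alpha/\lambda$ up to which exact recovery is guaranteed. Let $s_*=0.60217\ldots$ be the positive root of $9s^3+10s^2+4s-8$, and define
$$a=\tfrac34s_*(2+s_*)=1.17521\ldots,\qquad\rho_*=\frac1{2+a}=0.31493\ldots\tag{2}$$

**Theorem 3.1.**

(a) For any vertex masses and any $k$, if $\alpha<\rho_*\lambda$, then $X$ is the unique minimizer of (SDP).

(b) For every $k\ge3$ and $\rho>\rho_*$, there is an instance with $\alpha=\rho\lambda$ on which $X$ is not a minimizer. Such instances exist for both ratio cuts and normalized cuts.

For $\rho<1/2$, the partition in part (b) is still the optimal cut, by Theorem 3.3 below. The SDP value is therefore strictly smaller than the cost of every partition.

These instances attach two small clusters to a very large one. The next theorem gives the threshold when there is no imbalance.

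**Theorem 3.2.** Suppose that $n_1=\dots=n_k$.

(a) If $\alpha<\lambda/3$, then $X$ is the unique minimizer of (SDP).

(b) For every $k\ge2$ and $\rho>1/3$, and for both objectives, there is such an instance with $\alpha=\rho\lambda$ on which $X$ is not a minimizer.

If one restricts attention to two clusters of arbitrary masses, these theorems place the best constant in $[\rho_*,1/3]$. We do not determine it in that special case.

### 3.1 Exact recovery with triangle inequalities

Every partition matrix satisfies
$$Z_{xx'}+Z_{xx''}\le Z_{xx}+Z_{x'x''}\qquad\text{for all }x,x',x''.\tag{3}$$
If $Z$ is the Gram matrix of vectors $v_x$, then (3) says that the squared distances $\|v_x-v_{x'}\|^2$ obey the triangle inequality. Let (SDP$_\triangle$) be (SDP) with these constraints added. Let $\Lambda$ be the best constant in (1) over families of vectors whose squared distances obey the triangle inequality. By definition, $\Lambda\ge\lambda$.

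**Theorem 3.3.** For any vertex masses and any $k$, if $\alpha<\Lambda/2$, then $X$ is the unique minimizer of (SDP$_\triangle$). In particular, $\alpha<\lambda/2$ suffices.

No relaxation can improve the constant $1/2$, because beyond it the partition need not be optimal [Boedihardjo et al., 2021].

The parameter $\Lambda$ can be much larger than $\lambda$. Take $\mu\equiv1$, and let
$$\gamma=\min_i\ \min_{S\subset C_i,\ 0<|S|\le|C_i|/2}\ \frac{w(S,C_i\setminus S)}{|S|}.$$
Arora et al. [2009] prove that the relaxation of uniform sparsest cut by squared Euclidean metrics has integrality gap $O(\sqrt{\log N})$. Applied to each cluster, this says that $\Lambda=\Omega(\gamma/\sqrt{\log N})$.

**Corollary 3.4.** There is a universal constant $c_0>0$ such that (SDP$_\triangle$) recovers the minimum ratio cut exactly whenever $\alpha<c_0\gamma/\sqrt{\log N}$.

For example, suppose there are two clusters, each an $\ell\times\ell$ grid. Any condition of the form $\alpha\lesssim\lambda$ requires $\alpha\lesssim\ell^{-2}$. Corollary 3.4 requires only $\alpha\lesssim1/(\ell\sqrt{\log\ell})$.

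## 4 Proof Sketch

**Key challenge:** A fractional solution saves on cross-cluster edges by moving their endpoints together. It pays for this through the variance it creates inside clusters. A cluster may have many neighbors of different sizes, and we must avoid charging the same variance to several of them.

Rescale the weights so that $\alpha<1$. Write a feasible $Z$ as a Gram matrix, and let $T$ be the total within-cluster variance of its vectors. The edges inside clusters cost at least $\lambda T$. The constraints also force
$$T=\sum_{i<j}(n_i+n_j)\,\mathbb E_{ij}Z.$$
We can therefore spend one part $AT$ of this cost as variance, and another part $BT$ against the nonnegative entries of $Z$. If the two parts cover all savings, then $\lambda>A+B$ gives exact recovery.

### 4.1 Warmup: the constant one quarter

Lemma A.2 bounds the remaining saving between $C_i$ and $C_j$ in terms of $\mathbb E_{ij}[Z\,G]$, for an explicit function $G(x,x')$. Since $Z$ is entrywise nonnegative, we may replace $G$ by any pointwise upper bound. A product $\psi(x)\psi'(x')$ of two mean-zero functions turns this expectation into an inner product of centered vectors.

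For $B=4$, we can take $\psi$ and $\psi'$ to be the centered degrees between the two clusters. The quadratic part of the cross-cluster cost then covers the inner product, so $A=0$ suffices. This recovers the constant $1/4$.

### 4.2 When there are two clusters

Attach a small cluster to a very large one by a matching. If every vertex of the small cluster is matched, the savings can be covered only when $B\ge3$. If a fraction $s$ is matched and $B=3$, they can be covered only when
$$4(1+A)(1+A-s)\ge(1-s)(2+s)^2.$$
The smallest value of $1+A$ that works for all $s$ is $a$, and the worst fraction is $s_*$. A graph that contains both configurations forces $A+B\ge2+a$.

### 4.3 When there are many clusters

We encode the two-cluster constraint in a function $\Phi$ that satisfies $\sqrt{\Phi(y)\Phi(y')}\ge1-yy'$. The derivative of $\Phi$ is concave, so a quadratic that meets $\Phi$ at zero and is tangent to it at another point lies above it.

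Each cluster selects one such quadratic, using only its average cross-cluster degree. The associated quadratic form divides the cluster's variance among its neighbors. Each pair of clusters then chooses $\psi$ and $\psi'$ from linear functions dominated by these forms. This shows that $A=a-1$ and $B=3$ suffice for every graph.

## 5 A Numerical Example

We give a small instance on which (SDP) fails although $\alpha<\lambda/3$. Take cliques $C_1,C_2,C_3$ with $300$, $5$ and $3$ vertices. Give each edge of $C_i$ weight $\lambda/|C_i|$, where $\lambda=25/8$. Join each small clique to $C_1$ by $m=3$ edges of weight one, with all six edges disjoint. Then $\alpha/\lambda=0.32$.

Appendix E constructs a perturbation of $X$ for each small clique. The table evaluates formulas (13) and (14) for these perturbations; no solver is involved.

| | $u$ | $u'$ | $t$ | $\operatorname{Tr}K/m$ | $(\mathcal L(K)-3\operatorname{Tr}K)/m$ |
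|---|---|---|---|---|---|
| $K_1$ | $0.01$ | $0.6$ | $4/9$ | $0.73$ | $-0.0666\ldots$ |
| $K_2$ | $0.01$ | $1$ | $0$ | $-1.01$ | $0.0102$ |

The combination $K=1.01K_1+0.73K_2$ has trace zero and $\mathcal L(K)\approx-0.18$. By Lemma E.1, the ratio-cut SDP is not exact on this graph. By Theorem 3.3, (SDP$_\triangle$) is exact on it.

## A Reduction to pairs of clusters

For $x\in C_i$ and $j\ne i$, define
$$p_j(x)=\frac{w(x,C_j)}{\mu(x)},\qquad q(x)=\sum_{j\ne i}p_j(x),\qquad u_{ij}=\mathbb E_ip_j,\qquad s_i=\mathbb E_iq.$$
Then $w_{ij}:=w(C_i,C_j)=n_iu_{ij}$ and $\mathcal L(X)=\sum_is_i$. We write $i\sim j$ when $i\ne j$ and $w_{ij}>0$.

Let $Z_{xx'}=\langle v_x,v_{x'}\rangle$ be feasible for (SDP). Put $m_i=\mathbb E_iv$, and let $f(x)=v_x-m_i$ on $C_i$. Define
$$f_{ij}=\frac{\mathbb E_i[p_jf]}{u_{ij}}\ \ (i\sim j),\qquad\sigma_i=\mathbb E_i[qf]=\sum_{j\sim i}u_{ij}f_{ij},$$
$$F_i=\sum_{j\sim i}u_{ij}\|f_{ij}\|^2,\qquad T=\sum_in_i\,\mathbb E_i\|f\|^2.$$

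We begin with two consequences of the linear constraints.

**Claim A.1.** For $x\in C_i$,
$$n_i\langle v_x,m_i\rangle=1-\sum_{j\ne i}n_j\langle v_x,m_j\rangle.\tag{4}$$
Moreover, $T=\sum_{i<j}(n_i+n_j)\mathbb E_{ij}Z$, and $T=0$ only if $Z=X$.

*Proof.* Equation (4) is row $x$ of $Z\mu=\mathbf 1$. Averaging it over $C_i$ gives $n_i\|m_i\|^2=1-\sum_{j\ne i}n_j\mathbb E_{ij}Z$. The trace constraint reads $k=T+\sum_in_i\|m_i\|^2$, and the formula for $T$ follows.

If $T=0$, then $v_x=m_i$ on $C_i$, and every $\mathbb E_{ij}Z=\langle m_i,m_j\rangle$ with $i\ne j$ vanishes. Hence $\|m_i\|^2=1/n_i$ and $Z=X$. ∎

When a pair $i\sim j$ is fixed, with $x\in C_i$ and $x'\in C_j$, we abbreviate
$$(p,q,u,s)=(p_j(x),q(x),u_{ij},s_i),\qquad(p',q',u',s')=(p_i(x'),q(x'),u_{ji},s_j).$$
If $\alpha<1$, then $0\le p\le q<1$ and $0<u\le s<1$, and the same holds for the primed quantities.

The next lemma removes the edges inside clusters from the problem.

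**Lemma A.2.** Suppose that $\alpha<1$, $A\ge0$ and $B\ge2$. For $i\sim j$, let
$$G=pp'-u\Big(\frac{B+s}2-q\Big)-u'\Big(\frac{B+s'}2-q'\Big),\qquad D_{ij}=\frac{2w_{ij}}{uu'}\,\mathbb E_{ij}[Z\,G].$$
Then
$$\mathcal L(Z)-\mathcal L(X)\ge(\lambda-A-B)T+\sum_in_i\Big((1+A)F_i+\frac{A\|\sigma_i\|^2}{1-s_i}\Big)-\sum_{i<j,\ i\sim j}D_{ij}.\tag{5}$$

*Proof.* By (1), the edges inside clusters contribute at least $\lambda T$ to $\mathcal L(Z)$.

Draw an edge between $C_i$ and $C_j$ with probability proportional to its weight. The vector at its endpoint in $C_i$ has mean $m_i+f_{ij}=\mathbb E_i[pv]/u$. By Jensen's inequality, the edges between the two clusters contribute at least
$$w_{ij}\|m_i+f_{ij}\|^2+w_{ij}\|m_j+f_{ji}\|^2-\frac{2w_{ij}}{uu'}\mathbb E_{ij}[pp'Z].$$
Using $\sigma_i=\mathbb E_i[qv]-s_im_i$ and then (4), we have
$$\begin{aligned}\sum_{j\sim i}w_{ij}\|m_i+f_{ij}\|^2&=n_iF_i+n_i\,\mathbb E_i\big[(2q-s_i)\langle v,m_i\rangle\big]\\&=n_iF_i+s_i-\sum_{j\ne i}n_j\,\mathbb E_{ij}\big[(2q(x)-s_i)Z\big].\end{aligned}$$

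Now write $\lambda T=(\lambda-A-B)T+AT+BT$, and expand $BT$ by Claim A.1. Each pair $i<j$ receives the term
$$\mathbb E_{ij}\Big[Z\big(n_j(B+s_i-2q(x))+n_i(B+s_j-2q(x'))\big)\Big].$$
This term is nonnegative, and we drop it when $w_{ij}=0$. When $i\sim j$, we have $n_i=w_{ij}/u$ and $n_j=w_{ij}/u'$, so it combines with the $pp'$ term to give $-D_{ij}$.

It remains to bound $AT$. Since $\mathbb E_i[(1-q)f]=-\sigma_i$, Jensen's inequality gives
$$\mathbb E_i\|f\|^2=\sum_{j\sim i}\mathbb E_i\big[p_j\|f\|^2\big]+\mathbb E_i\big[(1-q)\|f\|^2\big]\ge F_i+\frac{\|\sigma_i\|^2}{1-s_i}.$$
Adding these bounds proves (5). ∎

## B The threshold function

Comparing coefficients and using the definitions of $s_*$ and $a$ gives the identity
$$4a(a-u)-(1-u)(2+u)^2=(u-s_*)^2(u+3+2s_*).\tag{6}$$
The constant terms agree because $(s_*+2)(9s_*^3+10s_*^2+4s_*-8)=0$. Since this cubic in $u$ has a double root, its discriminant vanishes, which gives $27a^3+38a^2-36a-54=0$. Substituting $a=1/\rho_*-2$ gives the polynomial in the abstract.

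For $u\in[0,1)$, define
$$Y(u)=\frac{u(1+u)}{(1-u)(2+u)},\qquad\varphi(u)=\frac{4(a-u)}{(1-u)(2+u)^2}.$$
The function $Y$ is an increasing bijection onto $[0,\infty)$. It is convex because $Y(u)=\frac23\big(\frac1{1-u}+\frac1{2+u}\big)-1$. By (6), $\varphi\ge1/a$, with equality at $s_*$. Define $\Phi:[0,\infty)\to[1/a,\infty)$ by
$$\Phi(Y(u))=\varphi(\min\{u,s_*\}).$$
Thus $\Phi(0)=a$, and $\Phi(Y(u))\le\varphi(u)$ for all $u$.

**Lemma B.1.** The function $\Phi$ is continuously differentiable and nonincreasing. Its derivative is concave, and $\Phi'(0)=-2$.

*Proof.* For $u\le s_*$, dividing $\varphi'(u)$ by $Y'(u)$ gives
$$\Phi'(Y(u))=-2+\frac{6(2+a)u}{(2+u)(1+2u)}=-2+2(2+a)\Big(\frac2{2+u}-\frac1{1+2u}\Big).$$
The last bracket has first derivative $2(1+2u)^{-2}-2(2+u)^{-2}\ge0$ and second derivative $4(2+u)^{-3}-8(1+2u)^{-3}<0$ on $[0,1]$. The inverse of $Y$ is also increasing and concave. Hence $\Phi'$ is increasing and concave on $[0,Y(s_*)]$.

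It starts at $-2$ and ends at $0$, because $s_*$ minimizes $\varphi$. Continuing it by zero preserves continuity and concavity. ∎

The next lemma is the inequality that governs two clusters.

**Lemma B.2.** For all $y,y'\ge0$, we have $\sqrt{\Phi(y)\Phi(y')}\ge1-yy'$.

*Proof.* Beyond $Y(s_*)$, the left side is constant and the right side is nonincreasing in each variable. We may therefore take $y=Y(u)$ and $y'=Y(u')$ with $u,u'\le s_*$. Put
$$r=u+u',\qquad\Pi=(1-u)(1-u'),\qquad e=\tfrac12r(1-r).$$
After multiplication by $\frac14(1-u)(2+u)(1-u')(2+u')$, the claim becomes
$$\sqrt{\Pi\,(a-u)(a-u')}\ \ge\ 1-\tfrac12u(1+u)-\tfrac12u'(1+u')=\Pi+e.$$
If $r\ge1$, this holds because $a>1$ and $e\le0$.

Suppose $r<1$. We have $(a-u)(a-u')=\Pi+J$ with $J=a(a-r)-(1-r)$. After squaring, the claim is $\Pi(J-2e)\ge e^2$. Identity (6) at $r$ gives $J-2e\ge\frac14(1-r)r^2$. Multiplying by $\Pi\ge1-r$ finishes the proof. ∎

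We now attach a quadratic form to each possible average degree $s$.

**Lemma B.3.** For each $s\in(0,1)$, there is a positive definite quadratic form $R_s$ on $\mathbb R^2$ with
$$R_s(1,0)=a,\qquad R_s(1,Y(s))\le\varphi(s).$$
Call $(\tau,\epsilon)$ *admissible for $s$* if $\tau^2(\xi-\epsilon\eta)^2\le R_s(\xi,\eta)$ for all real $\xi,\eta$. There are also a number $z_s\ge Y(s)$ and admissible pairs $(\tau_z,\epsilon_z)$, continuous in $z\in[0,z_s]$, such that
$$\tau_z>0,\qquad\tau_z(1-\epsilon_zz)\ge\sqrt{\Phi(z)},\qquad0\le\epsilon_z\le\min\{1,1/Y(s)\},\qquad\epsilon_{z_s}=0.$$

*Proof.* Let $H(y)=a-2by+cy^2$ have the same value and derivative as $\Phi$ at $Y(s)$. The difference $H-\Phi$ vanishes at $0$ and at $Y(s)$. Its derivative is convex by Lemma B.1. This derivative vanishes at $Y(s)$ and, by Rolle's theorem, at some $y_1\in(0,Y(s))$. It is therefore nonnegative on $[0,y_1]$, nonpositive on $[y_1,Y(s)]$, and nonnegative afterwards. Hence $H\ge\Phi\ge1/a$ on $[0,\infty)$.

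We record four consequences.

- Since $H(Y(s))<H(0)$ and $H$ is bounded below on $[0,\infty)$, we have $c>0$.
- Since $H'(Y(s))\le0$, the minimizer $z_s=b/c$ is at least $Y(s)$.
- Since $H(z_s)>0$, we have $b^2<ac$.
- Since $H'(0)\ge\Phi'(0)=-2$, we have $b\le1$.

So $R_s(\xi,\eta)=a\xi^2-2b\xi\eta+c\eta^2$ is positive definite and satisfies the two required conditions. For $z\in[0,z_s]$, set
$$\tau_z=\frac{a-bz}{\sqrt{H(z)}}>0,\qquad\epsilon_z=\frac{b-cz}{a-bz}.$$
Admissibility is the Cauchy–Schwarz inequality for $R_s$, applied to $(\xi,\eta)$ and $(1,z)$. We also have $\tau_z(1-\epsilon_zz)=\sqrt{H(z)}\ge\sqrt{\Phi(z)}$ and $\epsilon_{z_s}=0$. Finally, $b^2<ac$ gives $0\le\epsilon_z\le b/a\le1$ and $\epsilon_zY(s)\le b^2/(ac)\le1$. ∎

## C Proof of Theorem 3.1(a)

Theorem 3.1(a) follows from a quantitative statement.

**Theorem C.1.** If $\alpha<1$, then every feasible $Z$ satisfies $\mathcal L(Z)-\mathcal L(X)\ge(\lambda-2-a)T$.

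Indeed, if $\alpha<\rho_*\lambda$, we can rescale the edge weights, keeping $\mu$ fixed, so that $\alpha<1$ and $\lambda>2+a$. Uniqueness then follows from Claim A.1.

We apply Lemma A.2 with $A=a-1$ and $B=3$. Throughout, let
$$\beta(s,\epsilon)=\frac12-\epsilon\,\frac{1+s}{2(1-s)}.$$
The first lemma shows that a cluster can pay for one admissible pair per neighbor.

**Lemma C.2.** Fix $i$ with $s_i>0$. For each $j\sim i$, let $(\tau_j,\epsilon_j)$ be admissible for $s_i$, and let $\beta_j=\beta(s_i,\epsilon_j)$. Then
$$\sum_{j\sim i}u_{ij}\tau_j^2\,\|f_{ij}+\beta_j\sigma_i\|^2\le aF_i+\frac{(a-1)\|\sigma_i\|^2}{1-s_i}.$$

*Proof.* Both sides are sums over coordinates, so we may assume that $f$ is real-valued. Write $s=s_i$ and $\sigma=\sigma_i$, and put
$$\xi_j=f_{ij}+\frac\sigma2,\qquad\eta=\frac{1+s}{2(1-s)}\,\sigma.$$
Then $f_{ij}+\beta_j\sigma=\xi_j-\epsilon_j\eta$. With weights $u_{ij}/s$, the mean of the $\xi_j$ is $\bar\xi=\sigma(2+s)/(2s)$, and $\eta=Y(s)\bar\xi$. By admissibility, the left side is at most
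$$\begin{aligned}\sum_{j\sim i}u_{ij}R_s(\xi_j,\eta)&=a\sum_{j\sim i}u_{ij}(\xi_j-\bar\xi)^2+s\,\bar\xi^{\,2}R_s(1,Y(s))\\&\le a\Big(F_i-\frac{\sigma^2}s\Big)+\frac{\sigma^2}s\cdot\frac{a-s}{1-s}\\&=aF_i+\frac{(a-1)\sigma^2}{1-s}.\end{aligned}$$
∎

The second lemma bounds $G$ by a product built from admissible pairs.

**Lemma C.3.** Let $i\sim j$ and $B=3$. There are pairs $(\tau,\epsilon)$ and $(\tau',\epsilon')$, admissible for $s$ and $s'$ respectively, such that $G\le\tau\tau'\psi\psi'$ on $C_i\times C_j$. Here
$$\psi=p-u+\beta u(q-s),\qquad\psi'=p'-u'+\beta'u'(q'-s'),$$
with $\beta=\beta(s,\epsilon)$ and $\beta'=\beta(s',\epsilon')$.

*Proof.* Let $h=u(1+s)/2$ and $h'=u'(1+s')/2$, so that
$$G=pp'-h-h'-u(1-q)-u'(1-q').$$
If $h+h'\ge1$, then $G\le0$ and we take $\tau=\tau'=0$. Assume $h+h'<1$ and, by symmetry, $h\le h'$. Put $y=h/(1-h)$ and $y'=h'/(1-h')$. Since $u\le s$, we have $y\le Y(s)$. Also,
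$$(1-h)(1-h')(1-yy')=1-h-h'>0.\tag{7}$$

*Choice of the pairs.* Let $(\tau,\epsilon)$ be the pair given by Lemma B.3 for $s$ at the point $y$. Then $\tau(1-\epsilon y)\ge\sqrt{\Phi(y)}$.

Next consider the family for $s'$. If $\epsilon_0\le y$, choose $z=0$. Otherwise, use the intermediate value theorem to choose $z$ with $\epsilon_z=y$. Let $(\tau',\epsilon')=(\tau_z,\epsilon_z)$. In both cases $\epsilon'\le y$ and $\epsilon'z=yz$. Hence $\tau'(1-yz)\ge\sqrt{\Phi(z)}>0$, and Lemma B.2 gives $\tau'\ge1/\sqrt{\Phi(y)}$.

Let $\omega=(1+\epsilon)h$ and $\omega'=(1+\epsilon')h'$. We have $\epsilon h\le h\le h'$ and $\epsilon'h'\le yh'\le h$. Therefore
$$\omega,\ \omega'\le h+h'<1.\tag{8}$$
Since $1-\omega=(1-h)(1-\epsilon y)$ and $1-\omega'=(1-h')(1-\epsilon'y')$, equation (7) gives
$$\tau\tau'(1-\omega)(1-\omega')\ge1-h-h'.\tag{9}$$
Decrease $\tau$ until (9) is an equality. This preserves admissibility.

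*The pointwise bound.* The function $\tau\tau'\psi\psi'-G$ is affine in $(p,q)$ and affine in $(p',q')$. Each of these points lies in the triangle with vertices $(1,1)$, $(0,1)$ and $(0,0)$, so it suffices to check vertices. We use the form
$$\psi=p-\omega-\beta u(1-q),$$
and the analogous form of $\psi'$.

Suppose first that $p=p'=0$. At $q=1$, we have $\psi=-\omega\le0$. At $q=0$, we have
$$\psi=-u(1+\beta s)=-u\Big(1+\frac s2\Big)\big(1-\epsilon Y(s)\big)\le0.$$
The same holds for $\psi'$, so $\tau\tau'\psi\psi'\ge0\ge G$.

Suppose next that $(p,q)=(1,1)$. Let $\theta=(1-h-h')/(1-\omega')$, which lies in $(0,1]$ by (8). Using equality in (9) and $\beta'\le1/2$,
$$\begin{aligned}\tau\tau'\psi\psi'=\theta\psi'&=1-h-h'-\theta(1-p')-\theta\beta'u'(1-q')\\&\ge1-h-h'-(1-p')-u'(1-q')=G.\end{aligned}$$
The case $(p',q')=(1,1)$ is symmetric. ∎

*Proof of Theorem C.1.* Fix $i\sim j$ and apply Lemma C.3. The function $\psi$ has mean zero, so $\mathbb E_i[\psi v]=u(f_{ij}+\beta\sigma_i)$, and likewise for $\psi'$. Since $Z$ is entrywise nonnegative,
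$$\begin{aligned}D_{ij}&\le2w_{ij}\tau\tau'\langle f_{ij}+\beta\sigma_i,\ f_{ji}+\beta'\sigma_j\rangle\\&\le n_iu_{ij}\tau^2\|f_{ij}+\beta\sigma_i\|^2+n_ju_{ji}\tau'^2\|f_{ji}+\beta'\sigma_j\|^2.\end{aligned}$$
Summing over pairs and applying Lemma C.2 to each cluster gives
$$\sum_{i<j,\ i\sim j}D_{ij}\le\sum_in_i\Big(aF_i+\frac{(a-1)\|\sigma_i\|^2}{1-s_i}\Big).$$
Substituting this into (5) proves the theorem. ∎

## D Proof of Theorem 3.2(a)

Rescale so that $\alpha<1$ and $\lambda>3$. We apply Lemma A.2 with $A=1/2$ and $B=5/2$. Equal masses give $u=u'$ for every pair, so
$$G=(p-u)(p'-u)+u\Gamma,\qquad\Gamma=p+p'+q+q'-u-\frac{5+s+s'}2.\tag{10}$$

**Lemma D.1.** There are $\theta,\kappa\ge0$ with $\kappa u+\theta^2/2\le1/2$ such that, for all $p,q,p',q'\in[0,1]$,
$$\Gamma\le M:=\theta(p-u)(q'-s')+\theta(q-s)(p'-u)+\kappa(p-u)(p'-u).\tag{11}$$

*Proof.* Let $e=2-s-s'$. If $e<1$ and $u<1/2$, take $(\theta,\kappa)=(e,1-e^2)$. Otherwise take $(\theta,\kappa)=(1,0)$. Both choices satisfy $\kappa u+\theta^2/2\le1/2$.

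Since $1-s$ and $1-s'$ are at most $\min\{e,1\}$, every partial derivative of $M$ is at most $1$. Every partial derivative of $\Gamma$ equals $1$. It therefore suffices to check $p=q=p'=q'=1$, where
$$M-\Gamma=\theta e(1-u)+\kappa(1-u)^2-(1-u)+\frac{1-e}2.$$

For the first choice, this equals $(1-e)\big(\frac12-(1+e)u(1-u)\big)\ge0$. For the second, it equals $(e-1)(\frac12-u)$. Here either $u<1/2$ and $e\ge1$, or $u\ge1/2$ and $e\le2(1-u)\le1$. The product is nonnegative in both cases. ∎

*Proof of Theorem 3.2(a).* By (10) and (11),
$$\begin{aligned}D_{ij}&\le2w_{ij}\Big((1+\kappa u)\langle f_{ij},f_{ji}\rangle+\theta\langle f_{ij},\sigma_j\rangle+\theta\langle\sigma_i,f_{ji}\rangle\Big)\\&\le w_{ij}\Big(\tfrac32\|f_{ij}\|^2+\tfrac32\|f_{ji}\|^2+2\|\sigma_i\|^2+2\|\sigma_j\|^2\Big),\end{aligned}$$
where the second step uses $2\theta\langle f,\sigma\rangle\le\frac{\theta^2}2\|f\|^2+2\|\sigma\|^2$. Summing over pairs and using $4s_i(1-s_i)\le1$ gives
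$$\sum_{i<j,\ i\sim j}D_{ij}\le\sum_in_i\Big(\tfrac32F_i+2s_i\|\sigma_i\|^2\Big)\le\sum_in_i\Big(\tfrac32F_i+\frac{\|\sigma_i\|^2}{2(1-s_i)}\Big).$$
Hence (5) gives $\mathcal L(Z)-\mathcal L(X)\ge(\lambda-3)T$, and Claim A.1 gives uniqueness. ∎

## E Proofs of Theorems 3.1(b) and 3.2(b)

We construct instances with $\mu\equiv1$. To obtain normalized-cut instances, add self-loops until all degrees equal some number $d$. This divides $\alpha$, $\lambda$ and every feasible matrix by $d$. It therefore preserves $\alpha/\lambda$ and the failure of optimality.

Let $P=I-X$, the orthogonal projection onto vectors with mean zero on every cluster. The following lemma reduces our task to finding a descent direction.

**Lemma E.1.** Suppose that a symmetric matrix $K$ has nonnegative entries across clusters and satisfies
$$K\mathbf 1=0,\qquad PKP\succeq0,\qquad\operatorname{Tr}K=0,\qquad\mathcal L(K)<0.$$
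Then $X$ is not a minimizer of (SDP).

*Proof.* The matrix $Z_0=\frac{k-1}{N-1}I+\frac{N-k}{N(N-1)}\mathbf 1\mathbf 1^\top$ is feasible. For small $\delta>0$, the matrix $K'=K+\delta(Z_0-X)$ satisfies all the hypotheses, and $PK'P$ is positive definite on the range of $P$.

For small $\varepsilon>0$, the matrix $X+\varepsilon K'$ satisfies the linear constraints and is entrywise nonnegative. Its block on the range of $X$ is $I+O(\varepsilon)$, with Schur complement $\varepsilon PK'P-O(\varepsilon^2)\succ0$. So it is feasible, and its objective value is below $\mathcal L(X)$. ∎

**The construction.** Set $\lambda=1/\rho$, and make each cluster $C$ a clique with edge weights $\lambda/|C|$. The Laplacian of the edges inside clusters is then $\lambda P$. The cross-cluster edges will be disjoint and have weight one, so $\alpha=1$.

Suppose that clusters $C$ and $C'$ are joined by a matching between sets $S\subseteq C$ and $S'\subseteq C'$ of size $m$. Let
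$$u=\frac m{|C|},\qquad u'=\frac m{|C'|},\qquad g=\mathbf 1_S-u\mathbf 1_C,\qquad g'=\mathbf 1_{S'}-u'\mathbf 1_{C'}.$$
For $t>0$, define
$$K=(1+t)gg^\top+(1+t^{-1})g'g'^\top-(\mathbf 1_S-\mathbf 1_{S'})(\mathbf 1_S-\mathbf 1_{S'})^\top.\tag{12}$$
Then $K\mathbf 1=0$, the entries of $K$ across clusters are nonnegative, and
$$PKP=t^{-1}(tg+g')(tg+g')^\top\succeq0.$$
If $u'=1$, then $g'=0$, and we also allow $t=0$ by omitting all terms with $g'$ or $1-u'$. In that case $PKP=0$.

Since $\|g\|^2=m(1-u)$ and $\|g'\|^2=m(1-u')$,
$$\frac{\operatorname{Tr}K}m=t(1-u)+\frac{1-u'}t-u-u'.\tag{13}$$
There are up to three contributions to $\mathcal L(K)/m$.

- The edges inside clusters contribute $\lambda\big(t(1-u)+(1-u')/t\big)$.
- The matching contributes $(1+t)(1-u)^2+(1+t^{-1})(1-u')^2-4$.
- A second matching of size $m$, from $C\setminus S$ to a third cluster, contributes $(1+t)u^2$.

Let $\chi\in\{0,1\}$ indicate whether the second matching is present. Adding the contributions and using (13) gives
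$$\begin{aligned}\frac{\mathcal L(K)-3\operatorname{Tr}K}m={}&t(1-u)(\lambda-2-u)+\frac{(1-u')(\lambda-2-u')}t\\&+u(1+u)+u'(1+u')-2+\chi(1+t)u^2.\end{aligned}\tag{14}$$

*Proof of Theorem 3.2(b).* Take $k$ cliques of size $2m$, and join two of them by a matching of size $m$. With $u=u'=1/2$, $t=1$ and $\chi=0$, we get $\operatorname{Tr}K=0$ and $\mathcal L(K)=m(\lambda-3)<0$. Lemma E.1 applies. ∎

*Proof of Theorem 3.1(b).* Here $\lambda<2+a$. Join $C_1$ to each of $C_2$ and $C_3$ by disjoint matchings of size $m$, with $|C_3|=m$. Let any further clusters be isolated vertices. Put $u=m/|C_1|$ and $u'=m/|C_2|$.

Let $K_1$ be the matrix (12) for the pair $(C_1,C_2)$, with
$$t=\frac{(1-s_*)(2+s_*)}{2a}.$$
Choose the sizes so that $u\to0$ and $u'\to s_*$. By (13),
$$\frac{\operatorname{Tr}K_1}m\to t+\frac{1-s_*}t-s_*\ge2\sqrt{1-s_*}-s_*>0.$$
By (14),
$$\frac{\mathcal L(K_1)-3\operatorname{Tr}K_1}m\to t(\lambda-2)+\frac{(1-s_*)(\lambda-2-s_*)}t-(1-s_*)(2+s_*).$$
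This limit is strictly increasing in $\lambda$. It vanishes at $\lambda=2+a$, by (6) at $s_*$. Hence it is negative.

Let $K_2$ be the matrix (12) for the pair $(C_1,C_3)$, with $t=0$. Then
$$\frac{\operatorname{Tr}K_2}m=-1-u\to-1,\qquad\frac{\mathcal L(K_2)-3\operatorname{Tr}K_2}m=u+2u^2\to0.$$

The positive combination $K=K_1/\operatorname{Tr}K_1+K_2/|\operatorname{Tr}K_2|$ has trace zero. So $\mathcal L(K)=\mathcal L(K)-3\operatorname{Tr}K$, which tends to a negative number. Lemma E.1 applies once $u$ is small enough and $u'$ is close enough to $s_*$. ∎

## F Proof of Theorem 3.3

Let $Z$ be feasible for (SDP$_\triangle$), and use the notation of Appendix A without rescaling. The edges inside clusters contribute at least $\Lambda T$.

Constraint (3) says that $\langle v_x-v_{x'},v_x-v_{x''}\rangle\ge0$. Take $x\in C_i$ and $x'\in C_j$ with $i\ne j$. Averaging over $x''\in C_i$ gives $\langle v_x-v_{x'},v_x-m_i\rangle\ge0$. By symmetry, $\langle v_{x'}-v_x,v_{x'}-m_j\rangle\ge0$. Adding the two inequalities gives
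$$\|v_x-v_{x'}\|^2\ge\langle v_x,m_i-m_j\rangle+\langle v_{x'},m_j-m_i\rangle.$$

Sum this over the cross-cluster edges with their weights, and apply (4). These edges contribute at least
$$\begin{aligned}\sum_i\sum_{j\ne i}n_i\,\mathbb E_i\big[p_j\langle v,m_i-m_j\rangle\big]&=\sum_is_i-\sum_i\sum_{j\ne i}\mathbb E_{ij}\big[(n_jq(x)+n_ip_j(x))Z\big]\\&\ge\mathcal L(X)-2\alpha T.\end{aligned}$$
The last step uses $p_j\le q\le\alpha$, the nonnegativity of $Z$, and the formula for $T$ in Claim A.1.

Therefore $\mathcal L(Z)-\mathcal L(X)\ge(\Lambda-2\alpha)T$. If $\alpha<\Lambda/2$, Claim A.1 shows that $X$ is the unique minimizer. ∎
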